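# A Short Proof of Global Convergence for a Filter and Nonmonotone Adaptive Trust Region Line Search Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qu, Ding and Wang combined a nonmonotone trust region test, a multidimensional filter and a Goldstein-type line search, and stated that the gradients of the resulting method satisfy $\liminf\|g_k\|=0$. We give a self-contained proof consisting of one short lemma and three short steps. We assume that the objective is continuously differentiable and bounded below, that the model matrices are bounded, that the trial steps satisfy the usual decrease conditions, and that the gradient is uniformly continuous on the level sets of the iterates. The last condition follows from Lipschitz continuity of the gradient. It can be dropped when the nonmonotonicity weights are bounded away from one, and an example shows that it cannot be dropped in general. The filter test is used with one misprint corrected, since the statement is false without this correction.

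**Keywords:** unconstrained optimization; adaptive trust region; nonmonotone line search; filter; global convergence

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f:R^n\to R$ is continuously differentiable. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A trust region method obtains its trial step $d_k$ from the subproblem

$$\min_{\|d\|\le\Delta_k} m_k(d)=g_k^Td+\tfrac12 d^TB_kd, \tag{2}$$

with a symmetric matrix $B_k$ and a radius $\Delta_k>0$. The method of Qu, Ding and Wang [1] adds three devices to this scheme.

The first is a nonmonotone reference value. In 1986, Grippo et al. [2] compared trial values with $f_{l(k)}=\max_{0\le j\le N_k}f_{k-j}$, where $0\le N_k\le\min\{k,N\}$ and $N$ is fixed. Ahookhosh et al. [3,4] later used

$$R_k=\eta_kf_{l(k)}+(1-\eta_k)f_k,\qquad 0\le\eta_k\le\eta_{\max}\le1, \tag{3}$$

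so that $f_k\le R_k\le f_{l(k)}$.

The second is a line search along a rejected trial step, an idea of Nocedal and Yuan [5]. In [1], the step length $\alpha_k>0$ satisfies

$$f(x_k+\alpha_kd_k)\le R_k+c_1\alpha_kg_k^Td_k, \tag{4}$$

$$f(x_k+\alpha_kd_k)\ge R_k+c_2\alpha_kg_k^Td_k, \tag{5}$$

where $0<c_1<\frac12<c_2<1$.

The third is a multidimensional filter $\mathcal F$, a list of gradients, as in Gould et al. [6]; see also Fatemi and Mahdavi-Amiri [7]. Fix $\gamma_1,\gamma_2>0$, $\lambda_2\ge0$ and $\lambda_1<\lambda_2$. For $v\in R^n$ and $j=1,\dots,n$, put

$$P^j(v)=|v^j|^{\gamma_2}+\lambda_2\|v\|^{\gamma_1},\qquad Q^j(v)=|v^j|^{\gamma_2}+\lambda_1\|v\|^{\gamma_1}. \tag{6}$$

We say that $w$ *blocks* $v$ if $P^j(v)>Q^j(w)$ for every $j$. The filter *accepts* $v$ if none of its entries blocks $v$. It then deletes the entries $w$ with $P^j(v)\le Q^j(w)$ for every $j$, and stores $v$.

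The main theorem of [1], Theorem 1 there, states that $\liminf\|g_k\|=0$. Its proof follows six lemmas, two of which are referred to other works, and splits into two cases. Both cases suppose that infinitely many trial steps are accepted, and the line search iterations are never estimated. We know of no other proof for this method.

For related methods, a common route is to prove $\lim f_k=\lim f_{l(k)}$ by the backward induction of [2]. This limit is used by Ahookhosh and Ghaderi [8], and the induction reappears in the recent analysis of proximal gradient methods by Jia and Wang [9]. The shortest related argument we know is that of Kamandi and Amini [10], for a method with neither filter nor line search. They show that the reference values decrease and converge, bound the radius from below, and pass to the indices where the maximum is attained. Dai [11] argues similarly with blocks of iterations.

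Our proof needs no lemma on the monotonicity or convergence of $f_{l(k)}$, no Taylor estimate of the ratio, no bound on the gradients, and no case distinction on the number of successful iterations. If the gradients stay away from zero, the filter eventually stops accepting, and every later iteration lands a fixed amount below $f_{l(k)}$. Taking upper limits then gives a contradiction.

The ingredients are classical. The filter lemma replaces the compactness argument of [6] by the monotone subsequence proof of Dickson's lemma [12] (see [13], Lemma 4.5). The step length estimate goes back to Goldstein [14] and Wolfe [15]. The upper limit is a condensed form of the arguments in [2,10,11].

Section 2 states the algorithm and the assumptions, and Section 3 contains the proofs. Section 4 gives two examples that mark the limits of the theorem, and Section 5 concludes. The separate, conditional result of [1] on superlinear convergence is not treated.

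## 2. The Algorithm

The ratio and the radius of [1] are

$$\hat\rho_k=\frac{R_k-f(x_k+d_k)}{f_{l(k)}-f_k-m_k(d_k)}, \tag{7}$$

$$\Delta_0=\|g_0\|,\qquad \Delta_k=c^{p_k}\|g_k\|^\gamma\quad(k\ge1), \tag{8}$$

where $c,\gamma\in(0,1)$. The algorithm in [1] resets its counter at the end of each iteration, so $p_k=0$ there. We allow any integers $0\le p_k\le\bar p$, and Remark 4 covers a counter that is never reset.

**Algorithm 1.** The filter and nonmonotone adaptive trust region line search method of [1].

> **Step 0.** Choose $x_0$, $B_0$ and $\mu_1\in(0,1)$. Put $\mathcal F=\varnothing$ and $k=0$.
>
> **Step 1.** Stop if $g_k=0$.
>
> **Step 2.** Compute $d_k$ from (2), with the radius (8).
>
> **Step 3.** Evaluate $R_k$ and $\hat\rho_k$.
>
> **Step 4.** Take the first of the following alternatives that applies.
>
> (a) If $\hat\rho_k\ge\mu_1$, put $x_{k+1}=x_k+d_k$.
>
> (b) If $\mathcal F$ accepts $\nabla f(x_k+d_k)$, put $x_{k+1}=x_k+d_k$ and update $\mathcal F$.
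>
> (c) Choose any $\alpha_k>0$ satisfying (4) and (5), and put $x_{k+1}=x_k+\alpha_kd_k$.
>
> **Step 5.** Choose $B_{k+1}$, increase $k$ by one, and return to Step 1.

The text and the analysis of [1] also require $\hat\rho_k>0$ in (b), while the displayed algorithm does not. We call these the *guarded* and *unguarded* versions. Our proofs apply to both.

**Assumption 1.** *The function $f$ is continuously differentiable and bounded below.*

**Assumption 2.** *There is $M>0$ with $\|B_k\|\le M$ for all $k$.*

**Assumption 3.** *There is $\tau\in(0,1)$ such that, for all $k$, $\|d_k\|\le\Delta_k$ and*

$$\min\{-m_k(d_k),\,-g_k^Td_k\}\ge\tau\|g_k\|\min\Big\{\Delta_k,\frac{\|g_k\|}{\|B_k\|}\Big\}. \tag{9}$$

**Assumption 4.** *For each $k$, $\nabla f$ is uniformly continuous on $L(x_k)=\{x: f(x)\le f_k\}$.*

**Remark 1.** Assumptions 1 and 2 are those named in Theorem 1 of [1]. Assumption 3 is the standing condition in Remark 1 of [1]. Assumption 4 weakens the Lipschitz condition in Remark 2 of [1], since it holds whenever $\nabla f$ is Lipschitz continuous. In the guarded version every iteration has $f_{k+1}\le R_k\le f_{l(k)}$, so $L(x_k)\subseteq L(x_0)$. For that version it therefore suffices that $\nabla f$ be Lipschitz on some set $\Omega\supseteq L(x_0)$, or that $L(x_0)$ be bounded.

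**Remark 2.** The filter (6) is that of Equations (14) and (15) in [1], except that the left-hand sides there show $\|g_k^j\|$ in place of $\|g_k\|$. Example 2 shows that this misprint must be corrected. The proof in [1] actually uses the test $|v^j|\le|w^j|-\gamma_g\|w\|$ for some $j$, with $\gamma_g>0$. That test is also covered by (6): take $\gamma_1=\gamma_2=1$, $\lambda_2=0$ and $\lambda_1=-\gamma_g$.

**Remark 3.** The algorithm is well defined under Assumptions 1–3. By (9), the denominator in (7) is positive and $g_k^Td_k<0$. The function $\alpha\mapsto f(x_k+\alpha d_k)-R_k-\frac12\alpha g_k^Td_k$ is negative for small $\alpha>0$ and tends to $+\infty$. It therefore has a positive zero, which satisfies (4) and (5).

## 3. Convergence Analysis

Let $D$, $A$ and $T$ be the sets of iterations that use alternatives (a), (b) and (c), respectively.

**Lemma 1.** *If $\|g_k\|\ge\varepsilon>0$ for all $k$, then $A$ is finite.*

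**Proof.** If $v$ deletes $w$, then $Q^j(v)\le P^j(v)\le Q^j(w)$ for all $j$, so $v$ blocks everything that $w$ blocked. Hence no accepted gradient is blocked by an earlier accepted one, even a deleted one.

Suppose that $A$ is infinite. Choose a subsequence $v_1,v_2,\dots$ of the accepted gradients along which each of the $n$ sequences $P^j(v_i)$ is monotone. Put $\beta=(\lambda_2-\lambda_1)\varepsilon^{\gamma_1}>0$. A nonnegative monotone sequence drops by $\beta$ or more only finitely often. So, for large $i$ and every $j$,

$$P^j(v_{i+1})>P^j(v_i)-\beta\ge Q^j(v_i).$$

Thus $v_i$ blocks $v_{i+1}$, a contradiction. □

**Theorem 1.** *(Global Convergence) Under Assumptions 1–4, either version of Algorithm 1 stops at a stationary point or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{10}$$

**Proof.** Otherwise the sequence is infinite and $\|g_k\|\ge\varepsilon>0$ for all $k$. By Lemma 1, there is $K\ge1$ such that every $k\ge K$ lies in $D\cup T$. We consider only such $k$.

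*Step 1: the decrease.* Since $\Delta_k\le\|g_k\|^\gamma$, we have $\|g_k\|\ge\varepsilon^{1-\gamma}\Delta_k$. With $\sigma=\tau\varepsilon\min\{1,\varepsilon^{1-\gamma}/M\}$, inequality (9) gives

$$\min\{-m_k(d_k),\,-g_k^Td_k\}\ge\sigma\Delta_k\ge\sigma\|d_k\|. \tag{11}$$

Using (7) and (4), respectively, we obtain

$$R_k-f_{k+1}\ge\mu_1\sigma\Delta_k\ge\mu_1\sigma c^{\bar p}\varepsilon^\gamma\qquad(k\in D), \tag{12}$$

$$R_k-f_{k+1}\ge c_1\sigma\|x_{k+1}-x_k\|\qquad(k\in T). \tag{13}$$

In particular $f_{k+1}\le f_{l(k)}$. So all iterates lie in the single level set $L=L(x_i)$, where $f_i=\max_{j\le K}f_j$.

*Step 2: line search steps are not short.* Let $k\in T$ and $\varphi(t)=f(x_k+td_k)$. By (5) and $R_k\ge f_k$, we have $\varphi(\alpha_k)\ge\varphi(0)+c_2\alpha_k\varphi'(0)$. By the mean value theorem, there is a least $t\in[0,\alpha_k]$ with $\varphi'(t)\ge c_2\varphi'(0)$. On $[0,t)$ we have $\varphi'<c_2\varphi'(0)<0$, so $z_k=x_k+td_k$ lies in $L$. By (11),

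$$\|\nabla f(z_k)-\nabla f(x_k)\|\ge\frac{\varphi'(t)-\varphi'(0)}{\|d_k\|}\ge(1-c_2)\sigma. \tag{14}$$

Uniform continuity on $L$ now gives $r>0$, independent of $k$, with $\|x_{k+1}-x_k\|\ge\|z_k-x_k\|\ge r$.

*Step 3: upper limits.* Put $\delta=\sigma\min\{\mu_1c^{\bar p}\varepsilon^\gamma,\,c_1r\}>0$. Steps 1 and 2 show that

$$f_{k+1}\le\max\{f_{k-N},\dots,f_k\}-\delta\qquad\text{for all large }k. \tag{15}$$

The sequence $\{f_k\}$ is bounded, so $\ell=\limsup f_k$ is finite. Taking upper limits in (15) gives $\ell\le\ell-\delta$, a contradiction. □

This completes the proof of the main theorem, and nothing below is needed for it. The next result removes Assumption 4 when $\eta_{\max}<1$. This includes the weights $\eta_k\le1/4$ prescribed for the experiments in [1].

**Theorem 2.** *(Global Convergence without Uniform Continuity) If $\eta_{\max}<1$, the conclusion of Theorem 1 holds under Assumptions 1–3 alone.*

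**Proof.** Argue by contradiction as before. Inequalities (12)–(14) did not use Assumption 4. Put $\theta=1-\eta_{\max}>0$ and $F_k=\max\{f_{k-N},\dots,f_k\}$. For $k\ge\max\{K,N\}$ we have $f_{k+1}\le R_k\le F_k$, so $F_k$ is nonincreasing.

For $j\ge k$, (3) gives $f_{j+1}\le R_j\le f_j+(1-\theta)(F_k-f_j)$, that is, $F_k-f_{j+1}\ge\theta(F_k-f_j)$. Apply this for $j=k+1,\dots,k+N$, starting from $F_k-f_{k+1}\ge R_k-f_{k+1}$. The result is

$$F_k-F_{k+N+1}\ge\theta^N(R_k-f_{k+1}). \tag{16}$$

The left-hand sides have a finite sum, because they telescope and $f$ is bounded below. By (12), $D$ is finite, and then $\sum\|x_{k+1}-x_k\|<\infty$ by (13). Hence $x_k$ and $z_k$ converge to the same point. This contradicts (14) and the continuity of $\nabla f$. □

Summability of the decreases is standard for averaged reference values [16]. An estimate of the form (16) is obtained for the max rule in [9] (Proposition 5.1), using local Lipschitz continuity on bounded sets. Here it comes from the weight $\theta$ alone.

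**Remark 4.** Both theorems remain true if the bound $\bar p$ is replaced by the rule that $p_{k+1}\le p_k$ for $k\notin T$, so that the counter grows only after a line search.

If $T$ is finite, then $p_k$ is bounded and the theorems apply. Let $T$ be infinite. The first inequality in (12), together with (13), gives $R_k-f_{k+1}\ge\kappa\|x_{k+1}-x_k\|$ for all $k\ge K$, where $\kappa=\sigma\min\{\mu_1,c_1\}$. In Theorem 2, this still makes $x_k$ converge, contradicting (14).

In Theorem 1, Step 2 also applies, with $\alpha_k=1$, to every $k\in D$ with $f_{k+1}>f_k$. So $f_{k+1}\le f_{l(k)}-\kappa r$ on the infinite set $I=\{k\ge K: k\in T\text{ or }f_{k+1}>f_k\}$. The other iterations $k\ge K$ do not increase $f$. Hence $\ell=\limsup_{k\in I}f_{k+1}\le\ell-\kappa r$, a contradiction.

## 4. Two Examples

In both examples $p_k=0$, $B_k=I$, and $g_k$ is a constant unit vector. Thus $\Delta_k=1$, $d_k=-g_k$, $m_k(d_k)=-\frac12$, and Assumptions 2 and 3 hold. The choice $B_k=I$ agrees with the cautious BFGS rule of [1], which skips the update when $g_{k+1}=g_k$.

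**Example 1.** *Assumption 4 cannot be dropped when $\eta_{\max}=1$.* Let $n=N=1$, $\eta_k=1$, and $R_k=\max\{f_{k-1},f_k\}$ for $k\ge1$. Put

$$f_0=\tfrac12+\tfrac14\mu_1,\qquad f_k=2^{-k}\quad(k\text{ odd}),\qquad f_k=-1\quad(k\ge2\text{ even}).$$

Let $x_0=0$, $x_1=1$, and $x_{k+1}=x_k+\alpha_k$ with $\alpha_k=2(R_k-f_{k+1})$ for $k\ge1$. Then $\alpha_k>2$ for odd $k$, and $0<\alpha_k<1$ for even $k$. So the points $x_k$ $(k\ge0)$ and $x_k+1$ $(k\ge1)$ are distinct and do not accumulate.

Prescribe $f(x_k)=f_k$, $f(x_k+1)=1$ for $k\ge1$, and $f'=-1$ at all these points. To construct $f$, multiply the prescribed tangent line at each point by a smooth cutoff with values in $[0,1]$ that equals one near the point. Choose the supports disjoint and of radius at most $\frac14$, and add the pieces. The resulting $f$ is bounded and $C^\infty$.

Since $\hat\rho_0=\mu_1/2$, the empty filter accepts the first step and stores $-1$. For $k\ge1$, we have $\hat\rho_k<0$, and the trial gradient $-1$ is blocked. The step length $\alpha_k$ satisfies (4) and (5). This is therefore an admissible run of either version, with $|g_k|=1$ for all $k$.

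For the unguarded version, the same construction works with $f_0=-3$, and then $L(x_0)\subseteq[-\frac14,\frac14]$. So in that version, with $\eta_{\max}=1$, a condition on the initial level set alone does not suffice.

**Example 2.** *The correction in Remark 2 is necessary.* Suppose that $\|v\|$ is replaced by $|v^j|$ in $P^j(v)$, with $\lambda_1\ge0$ as in [1]. The filter then accepts every vector that has a zero component. On $R^2$, take

$$f(s,t)=-\arctan\Big(s-\frac{\sin2\pi s}{2\pi}\Big)-\frac{\sin 2\pi s}{2\pi}.$$

This function is bounded and has a Lipschitz gradient. At $x_k=(k,0)$ we have $g_k=(-1,0)$ and $f_k=-\arctan k$, so $\hat\rho_k>0$. Starting from $x_0=(0,0)$, either version accepts every trial step, and $\|g_k\|=1$ for all $k$.

## 5. Conclusions

Under Assumptions 1–4, the global convergence theorem of [1] reduces to three facts about a run whose gradients stay away from zero:

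(1) The filter accepts only finitely many gradients.

(2) Every sufficiently late iteration, including each line search, ends a fixed amount below the maximum of the last $N+1$ function values.

(3) No bounded sequence of function values can behave in this way.

The argument covers the guarded and unguarded versions and does not depend on how the bounded matrices $B_k$ are updated. When $\eta_{\max}<1$, continuity of the gradient can replace uniform continuity. When $\eta_{\max}=1$, it cannot in general.
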